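# Halo Exchange Is a Near-Optimal Use of Bandwidth in Distributed Offline Dynamic Programming with Large Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of distributed dynamic programming can be saved by sending more than boundary values. An MDP with discount $\gamma$ is split over $M$ machines whose dependency graph has diameter $\Delta$. It has $n$ boundary states and at most $d$ transitions out of each state, and each link carries $B$ bits per round. We determine the best worst-case error after $R$ rounds, on every connected graph, when $n\gtrsim M+(R+1)^3\log B$. For fixed $\gamma$ and $\eta$, if $nd^k\ll B\ll nd^{k+1}$, this error is within a factor $1\pm\eta$ of
$$\frac{\gamma^{\,R+1+k\lfloor R/\Delta\rfloor}}{2(1-\gamma)},$$
where $\ll$ hides factors polynomial in $M$, $R$ and $\log B$. Exchanging halos of depth $k$ attains the bound, and no randomized protocol beats it. With unrestricted branching and a large boundary, plain boundary propagation has the asymptotically optimal error, leading constant included, against every bandwidth $2^{o(n)}$. An interior-point protocol shows that some polynomial lower bound on $n$ is necessary.

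## 1 Introduction

When an offline dataset is divided among machines, a Bellman backup on one machine needs values stored on others. Shihab [1] studied how many synchronous rounds this forces. That paper analyzes synchronous direct boundary propagation (SDBP), in which neighbors exchange the current values of boundary states. It proves a nearly matching lower bound when the diameter of the machine graph is at least the discounted horizon $L_\varepsilon$.

The diameter hypothesis is restrictive. In the synthetic experiments of [1], $L_\varepsilon=76$, which exceeds the diameter of every connected graph on the 64 machines used. On such graphs, unlimited messages let the machines pool the whole dataset in $\Delta$ rounds. Pooling defeats the purpose of partitioning, so we ask: *what can be gained from messages that are larger than the boundary but smaller than the dataset?*

**Thesis.** When the boundary is large, the only worst-case use of extra bandwidth is to copy the states just behind it. Copying $k$ layers of these states, a *halo* of depth $k$, costs about $nd^k$ words. It yields $k$ extra backups for every $\Delta$ rounds.

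**Our results.** Write $H=1/(1-\gamma)$ and
$$h_k(R)=R+1+k\lfloor R/\Delta\rfloor,\qquad E_k(R)=\tfrac H2\,\gamma^{h_k(R)}.$$

*(i) Lower bound (Theorem 3).* Suppose $n\gtrsim M+(R+1)^3\eta^{-2}\log B$, and $B$ is below $nd^{k+1}$ by a factor polynomial in $M,R,1/\eta,\log B$. Then every $R$-round protocol has worst-case error at least $(1-\eta)E_k(R)$. The same holds for computing a deterministic policy.

*(ii) Upper bound (Theorem 9).* If $B$ exceeds $nd^k$ by logarithmic factors, pipelined halo exchange has error at most $E_k(R)$, plus rounding error.

*(iii) Round complexity (Corollary 11).* Let $\gamma\ge1/2$, $\varepsilon\le H/32$ and $L=\log(H/2\varepsilon)/\log(1/\gamma)$. If $n\gtrsim M+L^3\log B$ and $B/n\ge\mathrm{poly}(M,L,\log B)$, accuracy $\varepsilon$ takes
$$\Theta\!\left(\min\{L,\Delta\}+\frac{L\Delta}{\Delta+\log_d(B/n)}\right)\text{ rounds.}$$

*(iv) Limits (Proposition 12, Theorem 13).* Policy evaluation and deterministic MDPs need only $\Delta$ rounds, with bandwidth polynomial in $n$, $H$ and $\log(1/\varepsilon)$. Every MDP can be solved in $\tilde O(\Delta\sqrt{Mn})$ rounds with bandwidth $\tilde O(Mn^2)$.

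**What this means.** The horizon remains a barrier on graphs of small diameter. In the range of (iii), the graph matters only through its diameter. Saving a large factor $s$ in rounds requires multiplying the bandwidth by $d^{\Omega(s\Delta)}$.

**What we do not claim.** The bounds are worst-case, and local computation is free. For constant $d$, the depths in (i) and (ii) differ by an additive logarithmic term. We do not locate the exact boundary size at which halo exchange becomes optimal. On a fixed graph with polynomial bandwidth and unrestricted branching, it lies between $R^2$ and $R^3$, up to logarithms.

**Contributions.** The main contribution is the lower bound and its match with (ii). The protocols adapt known techniques, credited below.

## 2 Related Work

**Distributed and federated reinforcement learning.** The bandwidth-sensitive bound of [1] counts independent boundary values, so it adds nothing to locality once $B\ge n$. Ziomek et al. [2] treat one-round statistical estimation. Salgia and Chi [3] prove horizon-order round bounds for a class of federated Q-learning algorithms, where the obstacle is sampling noise. Our data are exact and our protocols are unrestricted.

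**Decomposition of MDPs.** Reducing an MDP to the states that connect its regions is classical [4, 5, 6]. Proposition 12 uses this reduction, and its third part is the grid method of [5].

**Communication-avoiding algorithms.** Halos, or ghost zones, underlie the matrix powers kernel [7] and have recently been used to decentralize fixed-point problems [8]. The lower bounds of [9, 10] concern schedules of a given computation graph. They do not exclude a different algorithm, and for linear equations a different algorithm can do much better (Proposition 12).

**Pointer chasing.** Lemma 6 is a version of the theorem of Nisan and Wigderson [11]. Nanongkai et al. [12] used pointer chasing to make the diameter a multiplicative factor in a distributed lower bound, and our simulation follows their idea. Multipass bounds for graph problems [13, 14] concern at most quadratic communication in the number of vertices. To go beyond this, we encode a pointer as a *set* of boundary states. Nearly disjoint sets play a related role in lower bounds for sketching valuations [15]. Read forward in time, our MDP resembles the layer-by-layer checking of Goldwasser et al. [16].

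**Distributed linear programming.** Assadi et al. [17] give round–communication tradeoffs in low dimension. Ghadiri et al. [18] run interior-point methods with bounded communication, as we do in Theorem 13.

## 3 Problem Setup

### 3.1 MDP and Offline Data

We identify the dataset with its empirical MDP. This has finite state set $\mathcal S$, finite state-dependent action sets, rewards in $[0,1]$, kernel $P$ and discount $\gamma\in(0,1)$. The Bellman optimality operator $\mathcal T$ has fixed point $V^\star\in[0,H]^{\mathcal S}$. Machine $j\in[M]$ owns $\mathcal S_j$ and knows the rewards and transitions out of those states. Logarithms are binary unless a base is shown.

### 3.2 Dependency Graph, Boundary and Branching

Two machines are adjacent in $G$ if some transition leads from one to the other. We assume that $G$ is connected and $M\ge2$.

**Definition 1 (Instances).** For integers $n\ge1$ and $d\ge2$, an instance of type $(G,n,d)$ has dependency graph $G$ and satisfies two conditions.

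- A public list $\partial$ of at most $n$ *boundary states*, with their owners, contains every state that has a predecessor on another machine.
- Each state $s$ has at most $d$ pairs $(a,s')$ with $P(s'\mid s,a)>0$.

The number of other states is unrestricted.

### 3.3 Communication Model

In each round, each machine sends $B$ bits to each neighbor. Machines know $G$ and all parameters, share random bits, and may compute arbitrarily. At the end, each outputs values for its own states.

**Definition 2 (Minimax error).** A protocol is $\varepsilon$-accurate if $\|\hat V-V^\star\|_\infty\le\varepsilon$ with probability at least $2/3$ on every instance of type $(G,n,d)$. Let $\mathrm{err}(R)$ be the infimum of such $\varepsilon$ over $R$-round protocols. Let $R^\star(\varepsilon)$ be the fewest rounds of an $\varepsilon$-accurate protocol.

## 4 Bandwidth Lower Bound

**Theorem 3 (Lower bound on every graph).** There is an absolute constant $C$ with the following property. Let $R,k\ge0$ be integers, $\eta\in(0,1)$ and $B\ge n$. If
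$$n\ge C\bigl(M+(R+1)^3\eta^{-2}\log B\bigr)\quad\text{and}\quad nd^{k+1}\ge C\,M(R+1)^6\eta^{-2}B\log^2B,$$
then $\mathrm{err}(R)\ge(1-\eta)E_k(R)$.

### 4.1 Three ingredients

The following lemmas are proved in Appendix A. The first encodes many pointers on few states.

**Lemma 4 (Balanced codes).** Let $\theta\in(0,1)$. Let $q\ge6/\theta$, $N$ and $m>\theta^{-1}\log N$ be positive integers with $q\mid N$. There are $m$-element sets $S_1,\dots,S_N\subseteq U:=[m]\times\mathbb Z_q$ such that $|S_x\cap S_y|\le\theta m$ for $x\ne y$, and each point of $U$ lies in exactly $N/q$ of the sets.

The second implements a choice among sets with bounded branching.

**Lemma 5 (Lookup gadget).** Suppose $d^{k+1}\ge4Am$. Let $\mathcal F$ be a nonempty family of at most $A$ sets, each consisting of $m$ target states. One can connect a state $s$ to the targets through new states, with zero rewards and branching at most $d$, so that
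$$V^\star(s)=\gamma^{k+1}\max_{S\in\mathcal F}\frac1m\sum_{s'\in S}V^\star(s').$$

The third is the source of hardness. Player indices are taken modulo 2.

**Lemma 6 (Pointer chasing).** Let $x_0\in[N]$ and $f_1,\dots,f_J:[N]\to[N]$ be independent and uniform, and put $x_t=f_t(x_{t-1})$. Player 0 holds $x_0$, and player $t$ holds $f_t$. After $J$ simultaneous exchanges of fixed-length messages totaling at most $b$ bits, player $J+1$ guesses $x_J$ with probability at most
$$1/N+J\sqrt{(b+J\log N)/N}.$$

### 4.2 Proof of Theorem 3

*Parameters.* Put $J=\lfloor R/\Delta\rfloor$, $\theta=\eta/(R+1)$, $N_0=1000MB(R+1)^3$, and
$$m=\left\lfloor\frac{\log(2N_0)}{\theta}\right\rfloor+1,\qquad q=\left\lfloor\frac{n-M}{(R+1)m}\right\rfloor .$$
Since $M,R+1\le n\le B$, we have $m=O(\theta^{-1}\log B)$. The first hypothesis therefore gives $q\ge n/(4(R+1)m)\ge6/\theta$.

Let $N\in[N_0,2N_0]$ be a multiple of $q$, and put $A=2N/q$. The second hypothesis gives
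$$4Am\le 64N_0(R+1)m^2/n\le d^{k+1}.$$
So Lemmas 4 and 5 apply. We also have $\log n\le\log N\le m\le B$ and $N/q\ge N_0m/n\ge1000m$.

*The instance.* Fix a shortest path $p_0,\dots,p_\Delta$ between two machines at distance $\Delta$. Let $w_0,w_1,\dots$ be the walk that starts at $p_0$ and runs back and forth between the ends of this path. For $0\le\ell\le R+1$, machine $w_\ell$ owns a layer of states $\{\ell\}\times U$. Given an input of Lemma 6, define transitions as follows.

- States $(0,i)$ are absorbing, with reward 1 if $i\in S_{x_0}$. All other rewards in the MDP are zero.
- If $\ell=t\Delta$ with $1\le t\le J$, then $(\ell,i)$ gets the gadget of Lemma 5, stored on $w_\ell$, for the family
$$\mathcal F_{t,i}=\bigl\{\{\ell-1\}\times S_x:\ i\in S_{f_t(x)}\bigr\}.$$
If the family has more than $A$ members, keep the first $A$. If it is empty, make the state absorbing.
- In every other layer, $(\ell,i)$ moves to $(\ell-1,i)$.

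To make the dependency graph exactly $G$, give each machine an absorbing dummy state. For each edge $\{j,j'\}$, add a state on $j$ that moves to the dummy on $j'$. Let $\partial$ consist of the dummies and layers $0,\dots,R$. Then $|\partial|=M+(R+1)mq\le n$, so the instance has type $(G,n,d)$.

Each $|\mathcal F_{t,i}|$ is binomial with mean $N/q=A/2$. By a Chernoff bound, some family is truncated with probability at most $ne^{-N/(3q)}<0.01$.

*The values reveal the pointer.* Suppose no family is truncated. For a layer $\ell$, let $t=\min\{J,\lfloor\ell/\Delta\rfloor\}$ and $g_\ell=H\gamma^{\ell+kt}$. We claim that
$$V^\star(\ell,i)=g_\ell\ \ \text{if } i\in S_{x_t},\qquad V^\star(\ell,i)\le g_\ell\bigl(1-(1-\theta)^t\bigr)\ \ \text{otherwise}.\tag{1}$$
This holds in layer 0 and is preserved by copying. Consider a lookup layer $\ell=t\Delta$. The average of the previous layer over $S_{x_{t-1}}$ is $g_{\ell-1}$. For $x\ne x_{t-1}$, the average over $S_x$ is at most
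$$g_{\ell-1}\Bigl[\theta+(1-\theta)\bigl(1-(1-\theta)^{t-1}\bigr)\Bigr]=g_{\ell-1}\bigl(1-(1-\theta)^t\bigr).$$
The choice $x_{t-1}$ is available at $(\ell,i)$ exactly when $i\in S_{x_t}$. Since $g_\ell=\gamma^{k+1}g_{\ell-1}$, this proves (1).

Now $g_{R+1}=2E_k(R)$ and $(1-\theta)^J\ge1-\eta$. Thresholding any estimate of layer $R+1$ with error less than $(1-\eta)E_k(R)$ therefore recovers $S_{x_J}$, and hence $x_J$.

*Simulation.* Suppose an $R$-round protocol achieves such an error. Player 0 simulates $p_0$ and player 1 simulates $p_\Delta$. All other shards are independent of the input, so both players know them.

Assume both players know every message sent by the two endpoints through round $t\Delta$. Each can then reconstruct the state of every machine except the opponent's endpoint. A player continues the simulation with zeros in place of that endpoint's messages. After $a$ further rounds, the simulation is still correct at every machine at distance greater than $a$ from that endpoint.

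Taking $a\le\Delta-1$, each player obtains the true messages of their own endpoint in rounds $t\Delta+1,\dots,(t+1)\Delta$. One simultaneous exchange makes these known to both. Thus $J$ exchanges, with $b\le2MBR$ bits in total, reach round $J\Delta$.

Player $J+1$, whose opponent holds $w_{J\Delta}$, now continues for $a=R-J\Delta$ rounds. Machine $w_{R+1}$ is at distance $a+1$ from $w_{J\Delta}$, so this player obtains its true output. The player thus finds $x_J$ with probability at least $2/3-0.01$. But Lemma 6 bounds this probability by
$$\frac1N+\sqrt{\frac{R^2(2MBR+RB)}{N_0}}\le0.001+\sqrt{0.003}<0.06,$$
a contradiction. ∎

**Corollary 7 (Policies).** Under the hypotheses of Theorem 3, suppose each machine outputs an action for each of its states. No $R$-round protocol guarantees $\|V^\pi-V^\star\|_\infty<(1-\eta)E_k(R)$ with probability $2/3$ on every instance.

*Proof.* Give each state of layer $R+1$ a second action of value $(1+\eta)E_k(R)$. It moves to a local absorbing state with reward $\frac{1+\eta}2\gamma^{h_k(R)-1}$. By (1), a policy with the stated guarantee takes the original action exactly on $S_{x_J}$. The simulation is unchanged. ∎

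## 5 Halo Exchange Upper Bound

### 5.1 Algorithm

Fix $\delta\in(0,1)$. Round rewards and probabilities to multiples of $\delta/(4dH)$. Let $\widetilde{\mathcal T}$ perform a backup with the rounded data, then round to a uniform grid on $[0,H]$ of mesh at most $\delta/2$. Then $\|\widetilde{\mathcal T}V-\mathcal TV\|_\infty\le\delta$ on $[0,H]^{\mathcal S}$. Put $V^{(0)}\equiv H/2$ and $V^{(t+1)}=\widetilde{\mathcal T}V^{(t)}$. By contraction,
$$\|V^{(t)}-V^\star\|_\infty\le\tfrac H2\gamma^t+\delta H.\tag{2}$$

The *depth* of $s\in\mathcal S_j$ is the least number of transitions inside $\mathcal S_j$ that lead from $\partial\cap\mathcal S_j$ to $s$. The *halo* of machine $j$ consists of its states of depth at most $k$. Write $h=h_k$ and set $h(-1)=0$.

> **Algorithm 1 (Pipelined halo exchange).** For $\tau=0,\dots,R$, each machine $j$ performs three steps.
>
> 1. **Local Bellman step.** Compute $V^{(t)}$ on $\mathcal S_j$ for all $t\le h(\tau)$.
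> 2. **Packet step.** Form packet $(j,\tau)$ from the halo values with $h(\tau-1)<t\le h(\tau)$. Packet $(j,0)$ also lists the rounded rewards and transitions out of states of depth less than $k$.
> 3. **Communication step (round $\tau+1$, if $\tau<R$).** Send every neighbor this packet and all packets first received in round $\tau$.
>
> Output $V^{(h(R))}$.

For $k=0$ no forwarding is needed, and the algorithm is SDBP started from $H/2$.

### 5.2 Correctness and error

**Lemma 8 (The schedule is feasible).** After round $\tau$, every machine has the data needed for its local Bellman step.

*Proof.* We use induction on $\tau$. Packet $(i,\tau')$ reaches $j$ in round $\tau'+\operatorname{dist}(i,j)$.

Unroll the recursion defining $V^{(t)}(s)$, where $s\in\mathcal S_j$ and $t\le h(\tau)$. Stop a branch when its index reaches 0, or when it reaches a depth-$k$ state of another machine. A branch enters another machine at depth 0, and depth rises by at most one per step. So outside $\mathcal S_j$ it visits only halo states.

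Suppose a branch visits $s'\in\mathcal S_i$, with $i\ne j$, at index $t'\ge1$. Let $\rho=\operatorname{dist}(i,j)$. The branch has crossed between machines at least $\rho$ times, so $\rho\le h(\tau)-1$. If $\tau<\Delta$, this says $\rho\le\tau$. Otherwise $\rho\le\Delta\le\tau$. In both cases $j$ holds packets $(i,0),\dots,(i,\tau-\rho)$.

If $s'$ has depth less than $k$, packet $(i,0)$ supplies its transitions. If $s'$ has depth $k$, the branch has also taken at least $k$ steps since its last crossing. Since $\rho\le\Delta$,
$$t'\le h(\tau)-\rho-k\le h(\tau-\rho),$$
so one of the packets contains $V^{(t')}(s')$. ∎

**Theorem 9 (Halo upper bound).** There is an absolute constant $C$ such that, if
$$B\ge C(k+1)\,nd^k\log(2nd^kH/\delta),$$
then Algorithm 1 fits the bandwidth and has error at most $E_k(R)+\delta H$ for every $R\ge0$.

*Proof.* The error bound follows from (2) and Lemma 8. In any round, a message contains at most one packet from each origin, and empty packets are omitted. Together the halos have at most $n(1+d+\dots+d^k)\le2nd^k$ states. At most $2nd^k$ transitions are listed, and none if $k=0$. A packet has at most $k+1$ values per state. Each item, with its label, takes $O(\log(2nd^kH/\delta))$ bits. ∎

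### 5.3 Matching the bounds

**Corollary 10 (Exact asymptotic error).** Fix $G$, $\gamma$ and $R$, and let $n\to\infty$.

(a) If $d=\lceil n^\alpha\rceil$ and $B=\lceil n^{1+\beta}\rceil$, where $\alpha,\beta>0$ and $\beta/\alpha\notin\mathbb Z$, then
$$\mathrm{err}(R)\to\frac{\gamma^{\,R+1+\lfloor\beta/\alpha\rfloor\lfloor R/\Delta\rfloor}}{2(1-\gamma)}.$$

(b) If branching is unrestricted, $B/(n\log n)\to\infty$ and $\log B=o(n)$, then $\mathrm{err}(R)\to\gamma^{R+1}/(2(1-\gamma))$. SDBP started from $H/2$ attains this limit.

*Proof.* In (a), take $k=\lfloor\beta/\alpha\rfloor$. In (b), take $k=0$, and choose $d$ large enough in Theorem 3. For any fixed $\eta$ and $\delta$, Theorems 3 and 9 both apply once $n$ is large. Let $\eta,\delta\to0$. ∎

**Corollary 11 (Round complexity).** Let $\gamma\ge1/2$, $\varepsilon\le H/32$ and $L=\log(H/2\varepsilon)/\log(1/\gamma)$. For a sufficiently large absolute constant $C'$, suppose $n\ge C'(M+L^3\log B)$ and $B\ge n(ML\log B)^{C'}$. Then, with $\kappa=\log_d(B/n)$ and absolute implied constants,
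$$R^\star(\varepsilon)=\Theta\!\left(\min\{L,\Delta\}+\frac{L\Delta}{\Delta+\kappa}\right).$$

*Proof.* The assumptions give $\log(H/2\varepsilon)\ge4$, $L\ge\max\{4,H\}$ and $\log(H^2/\varepsilon)=O(L)$. Put
$$\Lambda=(ML\log B)^{C'/2},\qquad k_\pm=\lfloor\log_d(\Lambda^{\pm1}B/n)\rfloor.$$
Then $k_+\le3\kappa/2$ and $k_-\ge\max\{0,\kappa/2-1\}$. Hence $\Delta+k_\pm=\Theta(\Delta+\kappa)$.

Theorem 9 applies with $k_-$ and $\delta=\varepsilon/(2H)$. It gives accuracy $\varepsilon$ once $h_{k_-}(R)\ge5L/4$. Therefore
$$R^\star\le\min\left\{\frac{5L}4,\ \Delta\left\lceil\frac{5L}{4(\Delta+k_-)}\right\rceil\right\}.$$
Because $R^\star\le5L/4$, Theorem 3 applies at $R=R^\star$ with $k_+$ and $\eta=1/2$. It gives $h_{k_+}(R^\star)\ge3L/4$, so $R^\star+k_+\lfloor R^\star/\Delta\rfloor\ge L/2$. This implies both $R^\star\ge\min\{\Delta,L/2\}$ and $R^\star\ge L\Delta/(2(\Delta+k_+))$. ∎

## 6 Limits of the Lower Bound

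For $v\in\mathbb R^\partial$ and $s\in\partial$, let $F(v)_s$ be the optimal value from $s$ when the process stops on first entering another machine. Stopping at $s'$ pays $v_{s'}$. The owner of $s$ knows the function $F(\cdot)_s$.

Each coordinate of $F$ is a maximum of affine functions whose linear coefficients are nonnegative and sum to at most $\gamma$. So $F$ is a convex, monotone $\gamma$-contraction. Its fixed point is $v^\star=V^\star|_\partial$. A machine that knows $v^\star$ within $\varepsilon$ can compute all of its own values within $\varepsilon$. In this section $\varepsilon\le1$ and branching is unrestricted.

### 6.1 When diameter-many rounds suffice

**Proposition 12.** Let $b=\log(2nH/\varepsilon)$. Accuracy $\varepsilon$ is achievable in $\Delta$ rounds:

1. with $B=O(n^2b)$, if every state has one action;
2. with $B=O(n^2Hb^2)$, if all transitions are deterministic;
3. with $B=2^{O(n\log(2H/\varepsilon))}$, for every MDP.

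*Proof.* Each machine floods a description of its coordinates of $F$ that is accurate to $\varepsilon/(2H)$ on $[0,H]^\partial$. Everyone then iterates the approximate map, clipped to this cube, until the error is at most $\varepsilon$.

In case 1, $F$ is affine, so its coefficients suffice. In case 2,
$$F(v)_s=\max\Bigl\{F(0)_s,\ \max_{s',t}\,(c_{s,s',t}+\gamma^tv_{s'})\Bigr\},$$
where $c_{s,s',t}\le F(0)_s$ is the best discounted reward of a path that exits to $s'$ at step $t$. Dropping all $t>H\ln(4H^2/\varepsilon)$ costs at most $\varepsilon/(4H)$ and leaves $O(n^2Hb)$ numbers. In case 3, tabulate $F$ on a grid of mesh $\varepsilon/(4H)$. ∎

At large polynomial bandwidth, Theorem 3 therefore needs both choice and chance. Also, the condition $\log B=o(n)$ in Corollary 10(b) cannot be relaxed to $\log B=O(n)$ when $R\ge\Delta$.

### 6.2 Small boundaries

**Theorem 13.** There is a deterministic $\varepsilon$-accurate protocol with $B=O(Mn^2\log(MnH))$ that uses $O(\Delta\sqrt{Mn}\,\log(MnH/\varepsilon))$ rounds.

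*Proof.* Assume $|\partial|=n$, and define
$$K_j=\{v\in[0,3H]^\partial: v_s\ge F(v)_s\text{ for all }s\in\partial\cap\mathcal S_j\},\qquad K=\bigcap_jK_j.$$
The point $v^\star$ is the least element of $K$. So it suffices to minimize $\mathbf 1^\top v$ over $K$ within $\varepsilon$. For $v_0=2H\mathbf 1$ we have $F(v_0)\le(2H-1)\mathbf 1$, so $K$ contains the ball of radius $1/2$ about $v_0$.

Every convex body in $\mathbb R^n$ has an $n$-self-concordant barrier [19]. Let $\phi_j$ be one for $K_j$. Then $\phi=\sum_j\phi_j$ has parameter $\nu=Mn$. Let $\|\cdot\|_v$ be the norm defined by $\nabla^2\phi(v)$, and put $\lambda(v,g)=\|\nabla\phi(v)+g\|_v^*$. We use these standard facts [20, §§4.1–4.2].

- (a) $\nabla\phi(v)$ and each $\nabla\phi_j(v)$ have dual norm at most $\sqrt\nu$.
- (b) If $\|v'-v\|_v=a<1$, then $v'$ is interior to $K$, and the two Hessians agree within factors $(1-a)^{\pm2}$.
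- (c) A Newton step for $\phi(v)+g^\top v$ takes $\lambda<1$ to at most $(\lambda/(1-\lambda))^2$.
- (d) If $v\pm u\in K$, then $\|u\|_v\le3\nu$.
- (e) If $t>0$ and $\lambda(v,t\mathbf 1)\le1/10$, then $\mathbf 1^\top(v-v^\star)\le2\nu/t$.

By (b) and (d), $\nabla^2\phi\succeq I/(9nH^2)$ everywhere and $\nabla^2\phi(v_0)\preceq36\nu^2I$.

*Path following.* By (b) and (c), a Newton step computed with error at most $1/100$ in $\|\cdot\|_v$ takes $\lambda\le1/5$ to $\lambda\le1/10$. By (a), multiplying $g$ by $1\pm1/(20\sqrt\nu)$ afterwards keeps $\lambda\le1/5$.

Start at $v_0$, with $g$ a rounding of $-\nabla\phi(v_0)$. Shrink $g$ in this way until $\|g\|_2\le1/(60H\sqrt n)$. Then replace it by $\mathbf 1/(60Hn)$. Both vectors have dual norm at most $1/20$, so $\lambda\le1/5$ still holds. Now grow $g=t\mathbf 1$ until $t\ge2\nu/\varepsilon$, and apply (e). This takes $O(\sqrt\nu\log(\nu H/\varepsilon))$ steps.

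*Communication.* Let $Q$ be the shared approximate Hessian from the previous step. By (b), it is within a factor 2 of the current Hessian. Machine $j$ floods $Q^{-1/2}\nabla\phi_j(v)$ and $Q^{-1/2}\nabla^2\phi_j(v)Q^{-1/2}$, whose entries are $O(\sqrt\nu)$. Precision $c/\nu$ per entry, for a small constant $c$, gives the required accuracy of the step. In the first step, use $Q=I$ and precision $1/\mathrm{poly}(\nu H)$, which suffices by the two Hessian bounds.

All machines compute the same next iterate from the same bits. Each step takes $\Delta$ rounds at the stated bandwidth. ∎

For example, fix $G$ and $c\in(0,1)$, and take $H=R$, $n=\lceil R^{2-c}\rceil$ and $B=n^3$. Theorem 13 gives error 1 in $o(R)$ rounds, whereas $E_0(R)=\Omega(R)$. So the exponent 3 in the first hypothesis of Theorem 3 cannot be lowered below 2.

## 7 Implications for Canonical Graph Families

Assume the hypotheses of Corollary 11, and recall that $\kappa=\log_d(B/n)$.

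**Path and two-dimensional grid.** We have $R^\star=\Theta(L)$ whenever $\kappa=O(M)$ on the path, or $\kappa=O(\sqrt M)$ on the grid. This holds even if the diameter is far below $L$.

**Bounded-degree expanders.** Here $\Delta=\Theta(\log M)$, so $R^\star=\Theta(L)$ whenever $B/n\le M^{O(1)}$, even for $d=2$. A horizon-order lower bound for expanders is listed in [1], but with unlimited messages it cannot hold when $L\gg\log M$. Corollary 11 gives a setting in which it does.

**Star and complete graph.** Here $R^\star=\Theta(1+L/(1+\kappa))$. Multiplying the bandwidth by $d$ yields only a constant number of extra backups per round.

## 8 Discussion

**Why control differs from evaluation.** Under a fixed policy, a shard acts on its boundary as an affine map with $O(n^2)$ coefficients. With a choice of actions, it can act as a lookup table with exponentially many entries. In our construction, the relevant entry becomes known only when the previous lookup has finished.

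**Limitations.** The hard datasets are larger than the total traffic through an endpoint, and they have no geometric structure. Structured MDPs may admit better protocols. The cubic condition on $n$ arises because there are about $R$ layers, the sets have size about $R\log B$, and each set occupies about a $1/R$ fraction of its layer.

For two machines with unrestricted branching, $B=n^3$ and $\varepsilon=H/8$, our results give, for large $n$ and $H$,
$$\Omega\bigl(\min\{H,(n/\log n)^{1/3}\}\bigr)\le R^\star\le O\bigl(\min\{H,\sqrt n\log(nH)\}\bigr).$$
We leave this gap open.

## 9 Conclusion

For large boundaries, the worst-case value of bandwidth in distributed offline dynamic programming is measured by the depth of the halo it can carry. Each round contributes one Bellman backup, and each block of $\Delta$ rounds contributes about $\log_d(B/n)$ more. Up to the stated factors in bandwidth, no protocol improves on this count on any connected graph.

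## Appendix A: Auxiliary Lemmas

**Proof of Lemma 4.** We take the sets to be graphs $\{(a,c_a):a\in[m]\}$ of words $c\in\mathbb Z_q^m$, adding one coset $c+\mathbb Z_q\mathbf 1$ at a time. The graphs in a coset partition $U$, which gives the balance condition.

Let $u=\lceil\theta m\rceil$. A random word agrees with a given word in at least $u$ positions with probability at most
$$\binom mu q^{-u}\le\left(\frac e{\theta q}\right)^u\le2^{-\theta m}<\frac1N.$$
So while fewer than $N$ words have been chosen, some word agrees with each of them in at most $\theta m$ positions. The chosen set is closed under adding $\mathbf 1$, so the whole coset of the new word has the same property. ∎

**Proof of Lemma 5.** Let $c\ge0$ be the least integer with $m\le d^{c+1}$, and put $m_1=\lceil m/d^c\rceil$. Then $c\le k$ and $m_1\le\min\{d,2m/d^c\}$.

Build a tree rooted at $s$ whose first $k-c$ steps are $d$-way deterministic choices. Each node then reached receives at most $\lfloor d/m_1\rfloor$ members of $\mathcal F$, with one action for each. There is room for all members, because
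$$d^{k-c}\lfloor d/m_1\rfloor\ge\frac{d^{k-c+1}}{2m_1}\ge\frac{d^{k+1}}{4m}\ge A.$$
Delete unused branches.

The action for $S$ splits $S$ into $m_1$ parts of size at most $d^c$ and moves to a part with probability proportional to its size. In $c$ further single-action steps, each part is split in the same manner into at most $d$ parts, ending with singletons. Identify the final singletons with the target states. Every route has $k+1$ steps, and choosing $S$ leads to a uniform element of $S$. ∎

**Proof of Lemma 6.** Fix the shared random bits. Let $\Pi_t$ consist of the first $t$ exchanges together with $x_0,\dots,x_{t-1}$. Each item of $\Pi_t$ is a function of one player's input and earlier items. Hence the two inputs are independent given $\Pi_t$. The pointer $x_t$ is a function of $\Pi_t$ and the input of player $t$.

Let $\sigma_t$ be the expected total variation distance from uniform of the law of $x_t$ given $\Pi_t$. Then $\sigma_0=0$. For $t<J$, let $Z$ consist of $\Pi_t$ and the next message of player $t+1$. Let $\varphi(Z,x)\in[0,1]$ be the distance from uniform of the law of $f_{t+1}(x)$ given $Z$.

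Conditional independence has two consequences. First, $f_{t+1}$ has the same law given $\Pi_{t+1}$ as given $Z$. Second, $x_t$ has the same law given $Z$ as given $\Pi_t$. Therefore
$$\sigma_{t+1}=\mathbb E\,\varphi(Z,x_t)\le\sigma_t+\frac1N\sum_x\mathbb E\,\varphi(Z,x).$$
The entries of $f_{t+1}$ are independent, so
$$\sum_xI(f_{t+1}(x);Z)\le I(f_{t+1};Z)\le b+J\log N.$$
Pinsker's and Jensen's inequalities now give $\sigma_{t+1}\le\sigma_t+\sqrt{(b+J\log N)/N}$.

Given $\Pi_J$, the guess of player $J+1$ is independent of $x_J$. It is thus correct with probability at most $1/N+\sigma_J$. ∎
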